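# Budget-Feasible Procurement Auctions for Submodular Welfare Maximization: Ratio 2.78 in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer with a monotone submodular valuation $f$ and a payment budget procures from sellers with private costs $c$. The goal is a winner set $S$ of large welfare $f(S)-c(S)$. Zhang et al. (NeurIPS 2026) give a truthful auction with welfare at least $f(S^*)/8.5234-c(S^*)$, where $S^*$ is optimal. We lower this ratio to $\frac43e^{\sqrt3-1}+\delta<2.78$ with a randomized polynomial-time auction. No universally truthful auction can go below 2. We also give a simple greedy auction with expected welfare at least $\frac1{3.66}\big[f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}\big]$. This bound implies ratio 3.76, and it is positive whenever the optimal welfare is. For every outcome of their random choices, both auctions are truthful, individually rational and budget-feasible, and leave the buyer a non-negative surplus.

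## 1 Introduction

In a budget-feasible procurement auction, as introduced by Singer [5], a buyer hires sellers whose costs are private. The payments must make honest bidding optimal and must sum to at most a budget $B$. Most work on this model maximizes the buyer's value $f(S)$. The welfare $f(S)-c(S)$ also counts what the services cost to produce.

For submodular $f$, welfare admits no multiplicative approximation in polynomial time, even with known costs. The customary benchmark is therefore $f(S^*)/\mu-c(S^*)$, and $\mu$ is called the ratio [12]. For monotone $f$, Cui et al. [2] obtained $\mu\approx11.4$ up to an additive error. Zhang et al. [1, Theorem 5.1] obtained $\mu\approx8.52$ with one price offer per seller, and asked whether their guarantees are tight.

Two difficulties stand in the way of a large improvement. First, a welfare ratio implies essentially the same ratio for value (Section 7). The best published polynomial-time ratio for value that we know of is 3.796 [9], so adapting a published auction cannot be expected to go lower. Second, the benchmark is vacuous when $f(S^*)\le\mu\,c(S^*)$, however large the optimal welfare is. We address both.

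Table 1: Guarantees for monotone submodular valuations.

| Work | Format | Ratio $\mu$ | Value queries |
|---|---|---|---|
| Cui et al. [2] | deterministic clock | 11.4, with additive error | $\mathcal O(n\log(\mathrm{OPT}/\epsilon))$ |
| Zhang et al. [1] | deterministic, one offer | 8.52 | $\mathcal O(n)$ |
| Theorem 6.1 | randomized sealed-bid | **3.76**, via a stronger benchmark | $\mathcal O(n^3)$ |
| Theorem 5.1 | randomized sealed-bid | **2.78** | polynomial |

### 1.1 Our Contributions

- Our main result is a polynomial-time auction with expected ratio $\rho+\delta$ for any fixed $\delta>0$, where $\rho=\frac43e^{\sqrt3-1}\approx2.7725$. It has no additive error and needs no large-market assumption.
- A greedy auction obtains a $1/3.66$ fraction of the logarithmic benchmark of Jin et al. [13]. They showed that benchmark to be the best possible for polynomial-time algorithms, even with known costs and no budget.

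Our auctions give up the determinism, the single pricing round and the linear query count of [1]. The degree of the polynomial in the main result is very large, so that result is theoretical. We do not treat non-monotone valuations.

### 1.2 Technical Overview and Novelty

Suppose we could maximize the potential $\ln f(S)-\beta c(S)$ exactly. A member of the maximizer could not change it by bidding less, so we could go on to offer its members random prices. Exact maximization is intractable. Enumeration handles a constant number of large sellers, and posted prices handle the small sellers, but the two methods interfere. One small seller's answer changes all later posted prices, and through them the set that enumeration selects.

We evaluate each candidate by its worst value when a few answers of small sellers are reversed. The selected set of large sellers may still depend on a single small bid, and we do not try to prevent this. Instead, we let the selection affect the small sellers only through a price rate and a coarse *class*, and we show that random perturbations stabilize these two quantities. A price lottery then divides the budget between the large and the small sellers, using only the class to set the latter's share. The new elements are this way of combining the two methods, the lottery, and a score that converts the value guarantee into a welfare guarantee without loss.

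## 2 Related Work

Ratios for value maximization were improved in [6, 7, 8, 9]. For additive values, Gravin et al. [10] reach the optimal ratio 2 by pruning the sellers and then posting random prices. We borrow this two-step plan. Potentials that trade the logarithm of the value against costs come from work on compensation design [11]. To our recollection, follow-up work maximizes such a potential in exponential time to get a truthful 3-approximation for value. Nothing below depends on that result.

For welfare, Deng et al. [3] treat submodular valuations without a budget. Eden et al. [4] treat additive valuations with a budget, by comparing a greedy set with the best single seller. Our greedy auction follows that pattern and the proportional-share mechanisms of [5, 6, 7], with a different stopping rule and a sharper bound on the payments.

Several of our tools are known. Using a random estimate only for agents who cannot change it is the consensus method [14, 15]. Taking a worst case over nearby inputs is inspired by smooth sensitivity [16]. Lemma A.1 is a case of joint mixability [18], and Lemma A.2 is an instance of the sampling lemma of [17].

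## 3 Preliminaries

There is a set $N$ of $n$ sellers with private costs $c_i\ge0$ and bids $b_i\ge0$. The valuation $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $f(i\mid X)=f(X\cup\{i\})-f(X)$, $c(X)=\sum_{i\in X}c_i$ (and likewise for other vectors), and $x_+=\max\{x,0\}$.

We rescale values and costs together so that $B=1$. Sellers bidding above 1 are removed, and $N$ then denotes the rest. A set $O$ is *feasible* if $c(O)\le1$. Our guarantees hold against every feasible set, and in particular against $S^*$. Elementary real operations have unit cost.

An allocation rule is *monotone* if a winner still wins after lowering its bid. By Myerson's lemma [19], such a rule is truthful and individually rational (IR) when each winner is paid its *threshold*, the supremum of its winning bids. We always use these payments $p$. For every outcome of the random choices, we require truthfulness, IR, budget feasibility ($p(S)\le1$) and non-negative auctioneer surplus (NAS, $p(S)\le f(S)$). Together, IR and NAS make the welfare non-negative.

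The *marginals* of a submodular function $h$ along a list are the numbers $w_i=h(i\mid\text{predecessors of }i)$. Every subset $X$ of the list satisfies
$$h(X)\ge h(\emptyset)+w(X).\tag{1}$$
For $\lambda>0$, the truncation $f_\lambda=\min\{\lambda,f\}$ is again monotone and submodular.

We fix $\beta=\sqrt3/2$ and $\rho=e^{2\beta-1}/\beta^2$, and define
$$\Phi_0(x)=1+\frac1\beta\ln\frac x\rho,\qquad \Phi(x)=\begin{cases}x/\rho,&x\le\rho,\\ \Phi_0(x),&x\ge\rho.\end{cases}$$
Both functions are increasing, and $\Phi_0\le\Phi$. The notation $\mathcal O(\cdot)$ hides absolute constants only.

## 4 A Sealed-Bid Auction for Budget-Feasible Procurement

Let $\varepsilon$ be sufficiently small, with $1/\varepsilon$ an integer. Put
$$\sigma=\varepsilon^7,\qquad D=\varepsilon^{-20},\qquad k=\varepsilon^{-21},\qquad q=2k/\varepsilon^2.$$
All random choices are independent and made in advance. Ties are broken by fixed orders.

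**The price lottery.** The input is a set of shares $a_i\ge0$ with sum $W\le1$ and maximum $a$ (both are 0 if there are no shares). Let $u$ be uniform on $[0,1]$.

- If $2a\le W$, draw prices $\pi_i$ uniform on $[0,2a_i]$ with $\sum_i\pi_i=W$, as in Lemma A.1.
- If $2a>W$, let seller 1 have share $a$ and put $r=W-a$. Set $\pi_1=\min\{1,2au\}$. For $i\ne1$, set $\pi_i=\frac{a_i}{r}(W-2au)_+$, or $\pi_i=0$ if $r=0$.

In both cases the prices sum to at most
$$P(W,a)=\min\{1,\max\{W,2au\}\}.$$

**Algorithm 1**

*Stage 1: Separating small and large sellers.*

1. Put each seller into a sample $R$ with probability $\varepsilon$. Call $i$ *cheap* if $b_i\le\varepsilon/k$.
2. Start with $H=\emptyset$. While $|H|<k$ and some cheap $i\in R$ has $f(i\mid H)>1/k$, add the one with the largest marginal value.
3. Let $\theta=\max\{1,f(H)\}/k$. A seller $i\notin R$ is *small* if $f(i\mid H)\le\theta$, and *large* otherwise.

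*Stage 2: Simulating posted prices.*

4. The *rates* are $\rho,\rho e^{\varepsilon},\rho e^{2\varepsilon},\dots$, up to the first that is at least $f(N)$.
5. For a rate $\lambda$ and a set $F$ of small sellers, define the *run* $Z(\lambda,F)$ as follows. Start with $Z=\emptyset$ and scan the small sellers in index order. A seller $i\notin F$ joins $Z$ exactly when $b_i\le f(i\mid H\cup Z)/\lambda$. For $i\in F$ this decision is reversed. Write $Z_\lambda=Z(\lambda,\emptyset)$.

*Stage 3: Choosing an option.* An option is a bundle or a solo.

6. A *bundle* $(\lambda,L)$ consists of a rate and a set $L$ of at most $q$ large sellers. Its value and score at depth $j\ge0$ are
$$U_j=\min_{|F|\le j}f_\lambda\big(H\cup Z(\lambda,F)\cup L\big),\qquad t_j=\Phi(U_j)-b(L).$$
7. The bundle's *list* is $H$, then $Z_\lambda$, each in order of insertion, then $L$ in index order. If $U_0<\rho$, its *class* is "low". Otherwise, the share $a_i$ of $i\in L$ is its $f_\lambda$-marginal along the list, divided by $U_0$. The class is then $(W^+,a^+)$: the sum and the maximum of the shares, rounded up to multiples of $\varepsilon$. We call these classes *high*.
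8. A *solo* $(\lambda,i)$ consists of a rate and a large seller with $f(i)\ge1.1$. Its class is "solo". Its score at every depth is $\Phi_0(\min\{\lambda,f(i)/\beta\})-b_i$.
9. Draw, uniformly, $d\in\{1,\dots,D\}$, $\zeta\in[\varepsilon,2\varepsilon]$, and $\xi_\psi\in[0,\sigma]$ for each class $\psi$. Choose the option that maximizes the *objective* $t_d-\zeta\Phi(\lambda)-\xi_\psi$, where $\lambda$ and $\psi$ are its rate and class.

*Stage 4: Selecting the winners.* The *tags* below are upper bounds on the payments.

10. If a solo is chosen, its seller wins alone with tag 1, and the algorithm stops. Otherwise let $(\lambda,L)$ be the chosen bundle, and let $w_i$ be the $f$-marginals along its list. Give tag $\varepsilon/k$ to each $i\in H$ and tag $w_i/\lambda$ to each $i\in Z_\lambda$.
11. If the class is low, *keep* all of $H\cup Z_\lambda$, and give tag $w_i/\rho$ to each $i\in L$.
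12. If the class is high, run the lottery on the shares and give tag $\min\{w_i,\pi_i\}$ to each $i\in L$. Keep the longest prefix of $(H,Z_\lambda)$ whose tags sum to at most $1-P(W^+,a^+)$.
13. Call a small seller $i$ *steady* if both of the following hold when the other bids and the random choices are fixed:
    - the chosen rate $\lambda$ is the same for all $b_i\in[0,1]$;
    - the chosen class is the same for all $b_i\in[0,1]$ with which $i$ joins $Z_\lambda$.
14. The winners are the kept members of $H$, the kept steady members of $Z_\lambda$, and the members of $L$ whose bids are at most their tags.

**Observation 4.1.** *The score $t_j$ of an option is non-increasing in $j$. If one small seller changes its bid within $[0,1]$, the new scores satisfy $t_{j+1}\le t'_j\le t_{j-1}$ for all $j\ge1$.*

*Proof.* The first claim is immediate. If seller $i$ changes its bid, the run with set $F$ under either profile equals the run with $F$ or with $F\triangle\{i\}$ under the other. ∎

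**Lemma 4.1.** *For every outcome of its random choices, Algorithm 1 satisfies truthfulness, IR, NAS and budget feasibility. For fixed $\varepsilon$, it runs in time polynomial in $n$ and $\log(2+f(N))$.*

## 5 Performance Analysis of the Auction

Throughout this section, bids equal costs. The proofs of Lemma 4.1 and of the lemmas below are in Appendix B.

Let $g(x)=x$ for $x\le1/\beta$, and $g(x)=e^{\beta x-1}/\beta$ for $x\ge1/\beta$. The linear piece is tangent to the exponential. Hence $g$ is convex, $g'=\max\{1,\beta g\}$, and $x\le g(x)\le e^{\beta x-1}/\beta$. Define
$$s(t)=\beta\rho\,e^{\beta(t-1)}=e^{\beta(t+1)-1}/\beta,\qquad \omega(t)=g(t+1)-1.$$
Then $t\le\omega(t)\le s(t)-1$, and
$$s(\Phi_0(U)-C)=\beta Ue^{-\beta C}.\tag{2}$$
We will show that the score $t$ of the chosen option makes $\omega(t)$ nearly an upper bound on the benchmark and nearly a lower bound on the welfare.

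### 5.1 General Properties of the Chosen Option

Call $R$ *good* if at most $k/\varepsilon^2$ large sellers are cheap. By Lemma A.2, this has probability at least $1-\varepsilon$. A feasible set has at most $k/\varepsilon$ sellers that are not cheap. So if $R$ is good, every feasible set has at most $q$ large sellers.

**Lemma 5.1.** *Let $R$ be good, let $O\subseteq N\setminus R$ be feasible, and put $V=f(H\cup O)$ and $T=\Phi(\max\{\rho,V\})$. There are a number $t^*\ge T-2$ and a bundle $(\lambda,L)$ such that*
$$\omega(t^*)\ge V/\rho-c(O),\qquad t_{D+1}(\lambda,L)\ge t^*-\mathcal O(\varepsilon),\qquad\Phi(\lambda)\le T+1.$$
*Moreover, the chosen option has score $t_d\ge t^*-\mathcal O(\varepsilon)$.*

The steadiness test rarely removes anyone.

**Lemma 5.2.** *Fix a good $R$. With probability $1-\mathcal O(\varepsilon)$ over $d,\zeta,\xi$, all members of $Z_\lambda$ are steady, where $\lambda$ is the chosen rate.*

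The large sellers in a chosen bundle cost little in total, which is what the lottery needs.

**Lemma 5.3.** *If a bundle $(\lambda,L)$ is chosen, then $c(L)\le3/2$.*

**Lemma 5.4.** *If the sellers in the lottery have costs $c_i\le1$ with sum $C\le3/2$, then*
$$\mathbb E\Big[1-P(W,a)+\sum_{i:\,c_i\le\pi_i}a_i\Big]\ge\beta e^{-\beta C}.$$

These two lemmas convert score into welfare.

**Lemma 5.5.** *Let the chosen option have rate $\lambda$ and score $t=t_d$, and suppose all members of $Z_\lambda$ are steady. In expectation over the lottery, the welfare is at least*

- *$\max\{0.1,\ s(t)-1\}$ if the class is solo;*
- *$\max\{(1-1/\rho)f(H\cup Z_\lambda),\ (\rho-1)t\}$ if the class is low;*
- *$(1-\mathcal O(\varepsilon))s(t)-1$ if the class is high.*

*In all cases it is at least $(1-\mathcal O(\varepsilon))\omega(t)-\mathcal O(\varepsilon)$.*

### 5.2 Expected Approximation Guarantee for Monotone Submodular Valuations

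Combining these properties gives the ratio $\rho$ up to a small error.

**Lemma 5.6.** *For every feasible $O$, Algorithm 1 satisfies*
$$\mathbb E[f(S)-c(S)]\ge f(O)/\rho-c(O)-\mathcal O(\varepsilon)\,(1+f(O)).$$
*If $f(O)\le\varepsilon^{21}$, the error term improves to $\mathcal O(\varepsilon)f(O)$.*

A random choice of $\varepsilon$ removes the additive part of the error.

**Theorem 5.1.** *For every fixed $\delta>0$, there is a polynomial-time randomized auction for monotone submodular valuations such that, for every feasible $O$,*
$$\mathbb E[f(S)-c(S)]\ \ge\ \frac{f(O)}{\frac43e^{\sqrt3-1}+\delta}-c(O).$$
*It satisfies truthfulness, IR, NAS and budget feasibility for every outcome of its random choices. In particular, ratio 2.78 is attainable.*

*Proof.* Take a large integer $m$. Let $\varepsilon_1=m^{-2}$ and $\varepsilon_{j+1}=\varepsilon_j^{42}$. Run Algorithm 1 with $\varepsilon=\varepsilon_j$, where $j$ is uniform in $\{1,\dots,m\}$. Lemma 4.1 gives the economic properties and the running time.

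The open intervals $(\varepsilon_j^{21},\varepsilon_j^{1/2})$ are disjoint. If $f(O)$ lies outside the $j$-th interval, the error in Lemma 5.6 is $\mathcal O(\sqrt{\varepsilon_j})f(O)=\mathcal O(1/m)f(O)$. At most one interval contains $f(O)$. For that $j$ the error is at most $f(O)$, since the welfare is non-negative. The expected welfare is therefore at least $(1/\rho-\mathcal O(1/m))f(O)-c(O)$. Choose $m$ large in terms of $\delta$. ∎

## 6 A Greedy Auction for a Stronger Benchmark

For a set $O$ with $f(O)>c(O)$, the benchmark of Jin et al. [13] is
$$\Psi(O)=f(O)-c(O)-c(O)\ln\frac{f(O)}{c(O)}>0,$$
read as $f(O)$ when $c(O)=0$. For other sets, put $\Psi(O)=0$.

**Algorithm 2**

1. With probability $1.14/3.66$, select a seller maximizing $f(i)-b_i$ if this maximum is positive, select nobody otherwise, and stop.
2. With the remaining probability, start with $A=\emptyset$. Among the sellers with $f(i\mid A)>0$, take one minimizing $b_i/f(i\mid A)$. If
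$$b_i\cdot\max\{1,\ 1.52f(A)+1.14f(i\mid A)\}\le f(i\mid A),\tag{3}$$
add $i$ to $A$ and repeat. Return $A$ when (3) first fails or no such seller remains.

**Lemma 6.1.** *Both branches of Algorithm 2 satisfy truthfulness, IR, NAS and budget feasibility. Winners and payments can be computed with $\mathcal O(n^3)$ value queries.*

**Theorem 6.1.** *For every feasible $O$, Algorithm 2 satisfies*
$$\mathbb E[f(S)-c(S)]\ \ge\ \Psi(O)/3.66\ \ge\ f(O)/3.76-c(O).$$

*Proof.* Let $M\ge0$ and $G\ge0$ be the welfare of the first and second branch. Let $A$ be the final greedy set, and put $Y=f(A)$ and $V=f(O)$. For the first inequality it suffices to show $\Psi(O)\le2.52G+1.14M$, and we may assume $V>c(O)$. Let $C=c(O)$. If this is zero, take a small $C>0$ instead and let it tend to zero at the end. We must bound
$$V-C-C\ln\frac VC=\int_0^{V-C}\Big(1-\frac C{V-x}\Big)dx.$$

When the greedy set has value $y<V$, submodularity shows that the next seller has cost-to-marginal ratio at most $C/(V-y)$. Every added seller has ratio at most 1, by (3). Hence $G$ is at least the part of the integral over $[0,\min\{Y,V-C\}]$. If $Y\ge V-C$, we are done.

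Otherwise the greedy stopped at a seller with marginal $\Delta>0$ and ratio $\gamma\le C/(V-Y)<1$. Since (3) failed, $\gamma(1.52Y+1.14\Delta)>1$. The rest of the integral is at most
$$V-Y-C\le C\,\frac{1-\gamma}\gamma\le(1-\gamma)(1.52Y+1.14\Delta)\le1.52G+1.14M.$$
The last step uses two facts. Greedy ratios are non-decreasing, so $G\ge(1-\gamma)Y$. The stopping seller alone has welfare at least $(1-\gamma)\Delta$.

For the second inequality, apply $1+\ln y\le y$ with $y=e^{-\tau}f(O)/c(O)$. This gives $\Psi(O)\ge(1-e^{-\tau})f(O)-\tau c(O)$ for every $\tau>0$, a bound that also holds when $c(O)=0$ or $f(O)\le c(O)$. Take $\tau=3.66$ and note that $3.66/(1-e^{-3.66})<3.76$. ∎

## 7 Conclusion and Future Work

We reduced the ratio for monotone submodular welfare from 8.52 to 2.78, and obtained a constant fraction of the logarithmic benchmark under a budget.

To see how much room remains, run an auction of ratio $\mu$ on the valuation $\Lambda f$. Costs are at most 1, so its expected value under $f$ is at least $\max_{c(O)\le1}f(O)/\mu-2/\Lambda$. For large $\Lambda$, it approximates value with a ratio arbitrarily close to $\mu$. Chen et al. [6] proved that, even for additive values, no universally truthful budget-feasible auction has value ratio below 2, and no deterministic one has value ratio below $1+\sqrt2$. The same bounds therefore hold for $\mu$. Eden et al. [4] likewise extend the lower bounds for value to the multiplicative welfare objective.

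The best ratio for universally truthful polynomial-time auctions thus lies in $[2,2.78]$. Determining it, derandomizing our auctions, and extending them to non-monotone valuations are left for future work.

## A Auxiliary Lemmas

**Lemma A.1.** *Let $a_i\ge0$ have sum $W$ and maximum at most $W/2$. One can sample $\pi_i$ uniform on $[0,2a_i]$ so that $\sum_i\pi_i=W$ always.*

*Proof.* Start with singleton groups, padding with empty groups if there are fewer than three. Merge the two lightest groups until three remain. No group ever weighs more than $W/2$, so the three weights are the sides of a possibly degenerate triangle. This gives vectors $v_i\in\mathbb R^3$ with $|v_i|=a_i$ and $\sum_iv_i=0$. Let $\nu$ be uniform on the unit sphere. By Archimedes' theorem, $\langle v_i,\nu\rangle$ is uniform on $[-a_i,a_i]$. Put $\pi_i=a_i+\langle v_i,\nu\rangle$. ∎

**Lemma A.2.** *The sample $R$ is good with probability at least $1-\varepsilon$.*

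*Proof.* Write $H(R)$ for the output of Step 2. We claim that a cheap large seller $i$ belongs to $H(R\cup\{i\})$. If not, Step 2 makes the same choices on $R\cup\{i\}$ as on $R$. If $|H|<k$, its stopping contradicts $f(i\mid H)>1/k$. If $|H|=k$, each of the $k$ chosen marginals is at least $f(i\mid H)>f(H)/k$, which is impossible.

Moreover,
$$\Pr[i\notin R,\ i\in H(R\cup\{i\})]=\tfrac{1-\varepsilon}\varepsilon\Pr[i\in H(R)].$$
Summing over $i$, the expected number of cheap large sellers is at most $k/\varepsilon$. Apply Markov's inequality. ∎

## B Missing Proofs

### B.1 Proof of Lemma 4.1

Fix the random choices and all bids except $b_i\in[0,1]$. Whether $i$ is sampled, small or large does not depend on $b_i$. We show that the rule is monotone and that a winner's threshold is at most its tag.

- *Sampled.* The bid matters only through whether it is cheap. So $i$ wins either never or exactly when $b_i\le\varepsilon/k$.
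- *Small.* Steadiness does not depend on $b_i$, and an unsteady seller never wins. For a steady seller the rate $\lambda$ is fixed, and so is the price it faces in the run $Z_\lambda$. Bids above that price lose. All other bids give the same $Z_\lambda$ and the same class, hence the same kept set. So either all of them win or none does.
- *Large.* The options, their values and their classes do not depend on $b_i$. Lowering $b_i$ raises the objectives of all options containing $i$ equally, and leaves the others unchanged. So a winner who lowers its bid keeps the same option and the same tag, and still wins. Consequently all winning bids have the same tag, and none exceeds it.

For a solo, the payment is at most $1<f(i)$. For a bundle, each tag is at most $w_i$; for members of $H$ this uses $w_i>1/k$. So (1) gives NAS. In the low class, each tag is at most $w_i/\rho$, and the $w_i$ sum to $U_0<\rho$. In a high class, the tags of the kept sellers and of $L$ sum to at most $1-P(W^+,a^+)+P(W,a)\le1$.

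There are $\mathcal O(\log(2+f(N))/\varepsilon)$ rates, each with $n^{\mathcal O(D)}$ runs and $n^{\mathcal O(q)}$ options. A small seller's bid is used only in comparisons with one price per run, and these prices do not depend on that bid. So steadiness can be tested with polynomially many trial bids. A sampled or small winner is paid the minimum of 1 and its tag. A large winner is paid the minimum of 1, its tag, and the bid at which the best option without it ties the chosen one. ∎

### B.2 Proof of Lemma 5.1

Let $L$ be the set of large sellers in $O$, and put $C_1=c(L)$ and $C_2=c(O\setminus L)$. Let $\lambda$ be the smallest rate that is at least $V/(1+C_2)$. Since $\lambda\ge\max\{1,f(H)\}/2$, we have $(D+1)\theta\le4\varepsilon\lambda$.

Consider $Z=Z(\lambda,F)$ with $|F|\le D+1$. A small seller $i\notin Z\cup F$ has $f(i\mid H\cup Z)\le\lambda c_i$, and a seller in $F$ has marginal at most $\theta$. By submodularity,
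$$V\le f(H\cup Z\cup L)+\lambda C_2+|F|\theta.\tag{4}$$
Hence $U_{D+1}\ge\min\{\lambda,\ V-\lambda C_2-4\varepsilon\lambda\}$.

*Case $\lambda=\rho$.* Put $t^*=V/\rho-c(O)$, so that $\omega(t^*)\ge V/\rho-c(O)$. Here $V-\rho C_2\le\rho$, so $t_{D+1}\ge t^*-4\varepsilon$. Also $\Phi(\lambda)=1\le T$. If $V\le\rho$, then $t^*\ge-1=T-2$. Otherwise $\rho<V\le2\rho$, and $t^*\ge0>T-2$.

*Case $\lambda>\rho$.* Put $U^*=V/(1+C_2)$ and $t^*=\Phi(U^*)-C_1$. Then $\rho\le\lambda e^{-\varepsilon}<U^*\le\lambda$, and
$$V-\lambda C_2=U^*-(\lambda-U^*)C_2\ge U^*-\varepsilon\lambda.$$
So $U_{D+1}\ge(1-\mathcal O(\varepsilon))U^*$, and $\Phi\ge\Phi_0$ gives $t_{D+1}\ge t^*-\mathcal O(\varepsilon)$. Also $t^*\ge T-(\ln2)/\beta-1\ge T-2$ and $\Phi(\lambda)\le T+\varepsilon/\beta$.

Let $x=\Phi(U^*)-1\ge0$. The function $g(y)e^{-\beta y}$ is non-decreasing, so
$$V/\rho=(1+C_2)e^{\beta x}\le g(1+C_2)e^{\beta x}\le g(1+C_2+x)=g(t^*+c(O)).$$
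Since $g'\ge1$ and $c(O)\le1$, this gives $V/\rho-c(O)\le g(t^*+1)-1=\omega(t^*)$.

In both cases $\Phi(\lambda)\le t^*+3$, so this bundle has objective at least $(1-\zeta)t^*-\mathcal O(\varepsilon)$. Any option with score $t$ and rate $\lambda'$ has $t\le\Phi(\lambda')$, so its objective is at most $(1-\zeta)t$. The last claim follows. ∎

### B.3 Proof of Lemma 5.2

Let $V$ be the maximum of $f(H\cup O)$ over feasible $O\subseteq N\setminus R$, and let $T=\Phi(\max\{\rho,V\})$. A *neighbor* is a bid profile obtained from $c$ by changing at most one small seller's bid within $[0,1]$.

**All scores at $c$ are at most $T+2$.** If the prices in the run $Z_\lambda$ sum to at most 1, then $Z_\lambda$ is feasible. Otherwise, the shortest prefix whose prices sum to more than 1 has value above $\lambda$, and it consists of a feasible set and one more seller. In both cases $f_\lambda(H\cup Z_\lambda)\le2V$.

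A set $L$ of cost $C$ splits into at most $2C+1$ feasible sets: merge parts until any two together cost more than 1. Thus $U_0\le(2C+3)V$, and a solo also has $f(i)/\beta\le3V$. So every score, at every depth, is at most $T+\ln(2C+3)/\beta-C\le T+2$.

**Few rates matter.** Suppose an option with rate $\lambda$ and score $t$ is chosen at a neighbor. By Lemma 5.1 and Observation 4.1,
$$t-\zeta\Phi(\lambda)\ge(1-\zeta)T-3,\qquad t\le\min\{T+2,\Phi(\lambda)\}.$$
With $x=\Phi(\lambda)-T$, this says $\zeta x-3\le t-T\le\min\{2,x\}$. Hence $-4\le x\le5/\varepsilon$ and $t>T-3.5$. Call the rates with $x$ in this range *relevant*. There are $\mathcal O(\varepsilon^{-2})$ of them, and they do not depend on $d,\zeta,\xi$. There are also $\mathcal O(\varepsilon^{-2})$ classes.

**Three likely events.** For relevant $\lambda$, consider the family of options that have rate $\lambda$ and, at profile $c$, class $\psi$. Let $\tau_j(\lambda,\psi)$ be the maximum of $T-4$ and their depth-$j$ scores at $c$. Let $\tau_j(\lambda)=\max_\psi\tau_j(\lambda,\psi)$ and $\gamma=\varepsilon^{14}$. Each of the following events fails with probability $\mathcal O(\varepsilon)$.

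1. *For all relevant $\lambda$ and all $\psi$, $\tau_{d-1}(\lambda,\psi)-\tau_{d+1}(\lambda,\psi)\le\gamma$.* Each sequence $\tau_j$ is non-increasing within $[T-4,T+2]$, so these differences sum over $d$ to at most 12. Each of the $\mathcal O(\varepsilon^{-4})$ pairs fails with probability at most $12/(\gamma D)=12\varepsilon^6$.
2. *The numbers $\tau_d(\lambda)-\zeta\Phi(\lambda)$, for relevant $\lambda$, differ pairwise by more than $3\sigma$.* Each difference is affine in $\zeta$, with slope at least $\varepsilon$ in absolute value. Each of the $\mathcal O(\varepsilon^{-4})$ pairs fails with probability at most $6\sigma/\varepsilon^2=6\varepsilon^5$.
3. *For each relevant $\lambda$, the numbers $\tau_d(\lambda,\psi)-\xi_\psi$ differ pairwise by more than $2\gamma$.* Each of the $\mathcal O(\varepsilon^{-6})$ triples fails with probability at most $4\gamma/\sigma=4\varepsilon^7$.

**Conclusion.** Assume all three events and fix a neighbor. Define $\tau'$ like $\tau_d$, over the same families, but with the neighbor's scores. By Observation 4.1 and event 1, $|\tau'-\tau_d|\le\gamma$ for every family. If a family contains the option chosen at either profile, both $\tau_d$ and $\tau'$ exceed $T-4$, so both are scores of actual options.

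Let $\lambda$ and $\lambda'$ be the rates chosen at $c$ and at the neighbor. Optimality gives
$$\tau_d(\lambda)-\zeta\Phi(\lambda)\ge\tau_d(\lambda')-\zeta\Phi(\lambda')-\sigma,\qquad \tau'(\lambda')-\zeta\Phi(\lambda')\ge\tau'(\lambda)-\zeta\Phi(\lambda)-\sigma.$$
So the two corresponding numbers in event 2 differ by at most $\sigma+2\gamma\le3\sigma$, and $\lambda'=\lambda$.

Suppose in addition that the changed seller belongs to $Z_\lambda$ at both profiles. Then $Z_\lambda$ is the same at both, and so is the class of every option with rate $\lambda$. The chosen classes $\psi$ and $\psi'$ satisfy
$$\tau_d(\lambda,\psi)-\xi_\psi\ge\tau_d(\lambda,\psi')-\xi_{\psi'},\qquad \tau'(\lambda,\psi')-\xi_{\psi'}\ge\tau'(\lambda,\psi)-\xi_\psi.$$
Event 3 now gives $\psi=\psi'$. ∎

### B.4 Proof of Lemma 5.3

Write $U=U_d$ and $C=c(L)$. No option with rate $\lambda$ has score above $\Phi(U)-C+\sigma$. If $U\le\rho$, comparison with the bundle $(\lambda,\emptyset)$ gives $C\le1+\sigma$. So assume $U>\rho$.

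Let $h(X)=f_\lambda(H\cup X)$, and let $Ux_i$ be the marginals of $h$ along $L$. Since $h(L)\le U$, we have $x(L)\le1$. By submodularity and (1), deleting $X\subseteq L$ lowers the truncated value in any run by at most $h(L)-h(L\setminus X)\le Ux(X)$. Compare with the bundle $(\lambda,L\setminus X)$ and use $\Phi\ge\Phi_0$. Whenever $x(X)<1$, this gives
$$\beta c(X)\le-\ln(1-x(X))+\sigma.\tag{5}$$

Suppose every $x_i\le2/5$. Merge sellers into groups of weight at most $2/5$ until no merge is possible. Any two groups then weigh more than $2/5$ together, so there are at most five. Summing (5) over the groups and using convexity, $\beta C\le\frac52\ln\frac53+5\sigma<1.29$.

Otherwise, say $x_1>2/5$. Then $f(1)\ge x_1U>1.1$, so the solo $(\lambda,1)$ exists. Its score is at least $\Phi_0(U\min\{1,x_1/\beta\})-c_1$, and therefore
$$\beta(C-c_1)\le(\ln(\beta/x_1))_++\sigma.$$
If $x_1\le3/5$, adding (5) for $X=\{1\}$ gives $\beta C\le\ln(\beta/0.24)+2\sigma<1.29$. If $x_1>3/5$, then $c_1\le1$ gives $\beta C\le\beta+\ln(\beta/0.6)+\sigma<1.29$. Finally, $1.29<3\beta/2$. ∎

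### B.5 Proof of Lemma 5.4

Let $G$ be the expectation. We prove
$$G\ge\beta-C/2\qquad\text{and}\qquad G\ge\beta-1/4-C/4.\tag{6}$$
This suffices by the convexity of $\beta e^{-\beta C}$. On $[0,1]$ use the first bound, which is tight at 0. On $[1,3/2]$ use the second. At the remaining endpoints,
$$\beta-\tfrac12>0.366>\beta e^{-\beta},\qquad \beta-\tfrac58>0.241>\beta e^{-3\beta/2}.$$

If $2a\le W$, then $P=W$ and seller $i$ contributes at least $a_i-c_i/2$. So $G\ge1-C/2$, which implies (6) for $C\le3/2$.

Now let $2a>W$, so that $r\le\min\{a,1-a\}$. Put $x=\min\{c_1,2a\}$ and $z=C-c_1$. Direct integration gives
$$\mathbb E[P]=W+\frac{(a-r)^2-(2a-1)_+^2}{4a}.$$
Seller 1 contributes $a-x/2$, because $c_1\le1$. Any other seller with $a_i>0$ accepts whenever $2au\le W-rc_i/a_i$. So the others together contribute at least $r(W-z)/(2a)$. Adding these terms,
$$G\ge K+\frac{r^2}{4a}-\frac x2-\frac{rz}{2a},\qquad K=\begin{cases}1-a/4,&a\le1/2,\\ 3a/4+1/(4a),&a>1/2.\end{cases}$$
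In both cases $K\ge\sqrt3/2=\beta$. Since $r\le a$ and $x+z\le C$, the first bound in (6) follows. We also obtain
$$G+\frac C4\ge K+\frac{r^2}{4a}-\frac x4-\frac{z(2r-a)}{4a}.$$
If $2r\le a$, the right side is at least $\beta-1/4$.

If $2r>a$, replace $z$ by its upper bound $3/2-x$. The resulting expression is non-increasing in $x$, since $r\le a$. It is non-increasing in $r$, since $r\le1/2\le3/2-x$. So it is at least its value at $x=\min\{1,2a\}$ and $r=\min\{a,1-a\}$. That value is $5/8$ for $a\le1/2$, and $a+\frac1{4a}-\frac38\ge\frac58$ for $a>1/2$. As $5/8>\beta-1/4$, the second bound follows. ∎

### B.6 Proof of Lemma 5.5

*Solo.* The welfare is at least $f(i)-1\ge0.1$, and $f(i)\ge s(t)$ by (2).

For a bundle, put $C=c(L)$. By (1), the welfare is at least $\sum_{i\in S}(w_i-c_i)$. Also $t\le\Phi(U_0)-C$.

*Low.* All of $H\cup Z_\lambda$ wins. Every winner has $c_i\le w_i/\rho$, and every loser in $L$ has $w_i<\rho c_i$. So the welfare is at least $(1-1/\rho)w(S)$, where $w(S)\ge f(H\cup Z_\lambda)$ and $w(S)\ge U_0-\rho C\ge\rho t$.

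*High.* Write $P=P(W,a)$ and $Q=1-P(W^+,a^+)\ge1-P-2\varepsilon$. We claim that the kept prefix has $w$-weight at least $U_0(1-P-4\varepsilon)$.

- If all of $H\cup Z_\lambda$ is kept, its weight is at least $U_0(1-W)\ge U_0(1-P)$.
- If $Q<\varepsilon$, the claimed bound is negative.
- In the remaining case $H$ is kept, as its tags sum to at most $\varepsilon$. The first omitted seller has weight at most $\theta\le f(H)+1/k$. So the kept weight is at least $f(H)+\lambda(Q-\varepsilon)-\theta\ge U_0(Q-\varepsilon)-1/k$, which implies the claim.

Let $S'$ consist of the kept prefix and the sellers $i\in L$ with $c_i\le\pi_i$. Then $S\subseteq S'$ and $c(S')\le1$, and every $i\in S'\setminus S$ has $c_i>w_i$. So the welfare is at least $w(S')-1$. Since $w_i\ge U_0a_i$ on $L$, Lemmas 5.3 and 5.4 and equation (2) give
$$\mathbb E[w(S')]\ge U_0(\beta e^{-\beta C}-4\varepsilon)\ge(1-\mathcal O(\varepsilon))\beta U_0e^{-\beta C}\ge(1-\mathcal O(\varepsilon))s(t).$$

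The final claim follows from $\omega\le s-1$ in the solo and high cases. In the low case $t<1$. The function $\omega$ is convex, with $\omega(0)=0$ and $\omega(1)=\beta\rho-1\le\rho-1$, and it is negative for $t<0$. Hence $\omega(t)\le(\rho-1)t_+$, which is at most the welfare. ∎

### B.7 Proof of Lemma 5.6

Let $O'=O\setminus R$. By (1), $\mathbb E[f(O')]\ge(1-\varepsilon)f(O)$. Let $\mathcal E$ be the event that $R$ is good and all members of $Z_\lambda$ are steady, for the chosen rate $\lambda$. It is independent of the lottery, and has probability $1-\mathcal O(\varepsilon)$ by Lemmas A.2 and 5.2. Outside $\mathcal E$ the welfare is still non-negative, so that case contributes an error of $\mathcal O(\varepsilon)f(O)$.

On $\mathcal E$, apply Lemma 5.1 to $O'$. The chosen score is $t\ge t^*-\mathcal O(\varepsilon)$, where $\omega(t^*)\ge f(O')/\rho-c(O)\ge-1$. Convexity and $\omega'(t^*)\le\omega(t^*)+2$ give $\omega(t)\ge(1-\mathcal O(\varepsilon))\omega(t^*)-\mathcal O(\varepsilon)$. By Lemma 5.5, the expected welfare over the lottery is at least
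$$f(O')/\rho-c(O)-\mathcal O(\varepsilon)(1+f(O)).$$
Averaging proves the first claim.

Now let $f(O)\le\varepsilon^{21}=1/k$, so that all sellers in $O'$ are small. It suffices to show that, on $\mathcal E$, the expected welfare over the lottery is at least $f(O')/\rho-c(O)$. The bundle $(\rho,\emptyset)$ has non-negative score, so $t\ge\zeta(\Phi(\lambda)-1)-\sigma\ge-\sigma$. We apply Lemma 5.5 in four cases.

- For a solo, the welfare is at least $0.1\ge f(O)$.
- For a high class, it is at least $(1-\mathcal O(\varepsilon))s(-\sigma)-1\ge f(O)$, because $s(0)>1.009$.
- For the low class with $\lambda>\rho$, it is at least $t\ge\varepsilon^2-\sigma\ge f(O)$.
- For the low class with $\lambda=\rho$, it is at least $f(H\cup Z_\rho)/\rho\ge f(O')/\rho-c(O)$, by the argument for (4) with $F=L=\emptyset$. ∎

### B.8 Proof of Lemma 6.1

The first branch is monotone, and its threshold is at most $\min\{1,f(i)\}$.

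In the second branch, a winner $i$ who lowers its bid is reached after a prefix of its former predecessors. Its marginal does not decrease. The quantity $1.52f(A)+1.14f(i\mid A)=0.38f(A)+1.14f(A\cup\{i\})$ does not increase. So (3) still holds, and the rule is monotone. Each threshold can be read off from one greedy run without that seller, for $\mathcal O(n^3)$ queries in total.

Number the winners $1,\dots,m$ in greedy order, with marginals $\Delta_j$ and total value $Y$. Put
$$x_j=\Delta_j/Y,\qquad y_i=\sum_{j>i}x_j,\qquad z=x_m,\qquad \kappa=\frac1{1-z/4}.$$
Greedy ratios are non-decreasing, so (3) for seller $m$ gives $b_j\le\kappa x_j/1.52$ for all $j$.

Suppose winner $i$ still wins with a bid $b\ge b_i$, where $b>0$. Let $A\supseteq\{1,\dots,i-1\}$ be the set that now precedes it, and let $\Delta=f(i\mid A)\le\Delta_i$. By (3), $b\le\Delta_i$, which proves NAS. Also by (3), $f(A)+\Delta\le\Delta/(1.52b)+\Delta/4$. The greedy choice gives $f(j\mid A)\le b_j\Delta/b$ for all $j\ne i$. Hence
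$$Y\le f(A)+\Delta+\sum_{i<j\le m}f(j\mid A)\le\frac{\Delta_i(1+\kappa y_i)}{1.52\,b}+\frac{\Delta_i}4.$$
So the threshold satisfies $1.52\,p_i\le x_i(1+\kappa y_i)/(1-x_i/4)$.

For $i=m$, the right side is $\kappa z$. For $i<m$, we have $2(1/\kappa+y_i)\le4-x_i$, so the right side is at most
$$x_i\Big(1+\kappa y_i+\frac{\kappa x_i}2\Big)=\int_{y_i}^{y_i+x_i}(1+\kappa y)\,dy.$$
Summing over the winners,
$$1.52\,p(S)\le\kappa z+\int_z^1(1+\kappa y)\,dy=\frac{6-z-z^2}{4-z}\le1.52.$$
The last inequality is equivalent to $z^2-0.52z+0.08\ge0$, which holds because the discriminant is negative. ∎
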